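# LATTE: Under LWE, Batch Indices Can Undetectably Leak Chosen Records from Exact Gradient Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, the server chooses the batch indices. With honestly random indices, attacks such as CAFE need at least $N$ rounds to separate $N$ records, and inspecting the indices seems an easy way to catch a server that tries to go faster. We show that no efficient inspection can catch it if learning with errors (LWE) is hard. Our attack, *lattice trapdoor extraction* (LATTE), produces batches that are computationally indistinguishable from uniform sampling, random reshuffling or Poisson sampling. If the model is frozen and $O(\log N)$-bit per-sample gradients are summed exactly, it recovers the gradient of any chosen record. This takes $N^{\alpha}$ epochs for any $\alpha>0$ under standard LWE, and slightly more than $\log^3N$ epochs under an exponential form of LWE, for every batch size up to $N/2$. A variant recovers the fixed integer inputs of a fully connected layer during training. It requires backward signals that are encoded as odd integers and known to the server, and one known record if the batch size is fixed. For frozen models with gradients of $\Theta(\log N)$ bits, at least $2\log N$, we also prove unconditionally that undetectable exact recovery needs $\Omega(\log^3N/(\log\log N)^2)$ rounds. The attack is therefore nearly optimal for batches of size $\Theta(N)$. Finally, we give a countermeasure for frozen models with a committed schedule and a discrete Gaussian prior.

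## 1 Introduction

In vertical federated learning (VFL), several workers hold different features of the same records. They must process the same records in each round, so the server sends them a list of batch indices. Jin, Chen, Hsu, Yu and Chen [1] showed that this step undermines the protection expected from large batches. Their attack, CAFE, treats each aggregated gradient as a linear equation in the per-sample gradients and solves the resulting system.

With $N$ records, that system needs at least $N$ equations. Jin et al. ask what leaks in a finite number of rounds. They also note that the server can control the indices, although their analysis uses only uniformly random ones. Crude uses of this control, such as requesting two nearly identical batches, are easy to see. This suggests a defense: use large batches, limit the number of epochs, and check that the indices look random. For a frozen model and truly random indices, the defense has an information-theoretic guarantee (Proposition 1).

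This paper shows that looking random is not enough. Gradients are encoded as integers, and an exact sum of integers reveals its residues as well as its size. The server can hide an encrypted request for a particular record in the batch indices. The workers then answer the request simply by adding up their gradients. We call this attack ***lat**tice **t**rapdoor **e**xtraction* (LATTE). Our contributions are the following.

**C1)** For a frozen model with exactly summed $O(\log N)$-bit gradients, LATTE extracts chosen per-sample gradients in a number of epochs that does not depend on the batch size $K\le N/2$. For one victim, this number is $N^\alpha$ under standard LWE and nearly $\log^3N$ under exponential LWE. No efficient test detects the attack, even one that knows all the data and the victims (Theorem 1).

**C2)** LATTE also recovers the fixed integer inputs of a fully connected (FC) layer while the model trains, with any optimizer and learning rate. This needs exact sums and odd integer backward signals known to the server. With a fixed batch size, it also needs one known record (Theorem 2).

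**C3)** For a frozen model, a committed schedule and a discrete Gaussian prior, fresh noise makes a linear-algebraic audit sound. The required noise, measured in grid steps, does not grow with the precision (Theorem 3).

**C4)** We prove an unconditional lower bound for undetectable exact recovery from a frozen model. For $K=\Theta(N)$ and precision $b$ with $2\log N\le b=O(\log N)$, it matches the exponential-LWE attack up to a factor of essentially $(\log\log N)^2$. We also show that some lattice hardness assumption is necessary for C1 (Theorem 4).

## 2 Related Work

**Leakage over many rounds.** CAFE [1], So et al. [2] and Lam et al. [3] separate individual gradients from sums over changing subsets by real linear algebra. So et al. defend against this with groups of users who always participate together. That defense changes the sampler, and our attack does not apply to it. In statistical databases, Chin and Özsoyoglu [4] audit sum queries through their row space, and Dinur and Nissim [5] reconstruct a database from nearly linearly many random sums. Kleinberg, Papadimitriou and Raghavan [6] prove that auditing Boolean data is coNP-hard in the worst case. Worst-case hardness leaves room for an audit that accepts typical random schedules and rejects whatever it cannot certify. Our result rules that out.

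**Malicious servers.** A server that modifies the model can extract examples from a single large batch [7, 8]. Garov et al. [9] show that such attacks can be detected, and they design one that evades their checks. Shumailov et al. [10] manipulate the data order to poison training. Our notion of undetectability follows kleptography [11] and the backdoors of Goldwasser et al. [12]. We know of no earlier attack that extracts records through batch indices with a guarantee against all efficient tests.

**Techniques that we borrow.** The encrypted request is the usual one in private information retrieval [13], instantiated with Regev encryption [14] as in SimplePIR [15]. Boneh et al. [16] use bit decomposition to obtain LWE with $0/1$ coefficients. Hiding pseudorandom ciphertexts in samples is standard steganography [17], and solving random parity equations with freely changeable choices is the idea of wet paper codes [18]. Our additions are the application to batch indices, an embedding that respects exact batch sizes and reshuffling, its online form for training, and the lower bound.

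**Table 1.** Comparison of data leakage attacks.

| Method | What the server changes | Rounds | Detectability |
|---|---|---|---|
| Linear disaggregation [1, 2] | Nothing | At least $N$, for all records | Passive |
| Modified models [7, 8] | The model | 1 | Detected in [9] |
| SEER [9] | The model | 1 | Evades the checks in [9] |
| LATTE (exact sums, $O(\log N)$ bits, exponential LWE) | The indices | $(N/K)\log^{3+o(1)}N$, for a chosen record | Evades every efficient test |

## 3 LATTE: Lattice Trapdoor Extraction

### 3.1 Preliminaries

Logarithms are in base 2. All dimensions, bit lengths and honest computations are polynomial in $N$. A quantity is *negligible* if it is $N^{-\omega(1)}$.

**What the server observes.** Let $\beta=2^b$. Record $n$ has a secret vector $\mathbf g_n\in\{0,\dots,\beta-1\}^d$. In round $t$, the server announces a batch $\mathbf s^t\in\{0,1\}^N$ and receives the exact sum

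$$\mathbf y_t=\sum_{n=1}^N \mathbf s^t[n]\,v_{t,n}\,\mathbf g_n. \tag{1}$$

The *schedule* $S\in\{0,1\}^{T\times N}$ has rows $\mathbf s^t$. We consider two settings.

- *Frozen model.* The parameters are fixed, as in the theorems of [1], and $v_{t,n}=1$. The vector $\mathbf g_n$ is the quantized gradient of record $n$, for any architecture. Quantization is deterministic and precedes summation, as when integer contributions enter secure aggregation [19]. Signed values can be shifted into range because the batch sizes are known.
- *Training.* The vector $\mathbf g_n$ is a fixed integer input to an FC layer, such as raw pixels. The *odd* integer $v_{t,n}$ encodes the backward signal at one neuron, as with a mid-rise quantizer. Then (1) is that neuron's weight gradient. The honest protocol may compute the signals in any way from the data, the history and the current batch. The server knows the signals of the current batch by the end of the round, as it does when it holds the labels and the upper layers.

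**Honest samplers.** A sampler generates the schedule in independent blocks of rounds, called *epochs*, independently of the data. Each epoch has a prescribed length. The *pattern* of a record in an epoch is its column in that block. We allow two kinds of sampler.

- A *fixed-size sampler* uses batches of exactly $K$ records. The law of each epoch is invariant under permutations of the records, and two given records have different patterns with probability at least $1/2$.
- An *independent sampler* draws the patterns of different records independently. Two independent draws of the same record's pattern differ with probability at least $1/2$.

For $K\le N/2$, the first kind includes random reshuffling (with $K\mid N$) and independent uniform $K$-subsets. An epoch then has $\lceil N/K\rceil$ rounds. Under reshuffling, two records share a batch with probability $(K-1)/(N-1)<1/2$. Under uniform sampling, they differ in each round with probability at least $K/N$.

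For $\nu\le 1/2$, the second kind includes Poisson sampling at rate $\nu$, with $\lceil1/\nu\rceil$ rounds per epoch. It also includes a fixed public invitation list with independent dropouts at rate $\nu$, if every record is invited $\lceil1/\nu\rceil$ times per epoch. In that case the attacking server must be able to decide exactly who drops out.

A sampler is *symmetric* if the law of $S$ is invariant under permutations of its columns. Fixed-size and Poisson samplers are symmetric.

**Undetectability.** The *view* consists of all indices, parameters, signals and sums. An attack is *undetectable* if, for every dataset and choice of victims, polynomial-size circuits distinguish its view from the honest view with only negligible advantage. The circuits may depend on the data and the victims. Both runs use the same integer encoding.

**Learning with errors.** Let $\chi$ be the distribution on $\mathbb Z\cap[-\lambda,\lambda]$ with mass proportional to $e^{-x^2/(8\lambda)}$. The problem $\mathrm{LWE}(\lambda,q)$ is to distinguish samples $(\mathbf a,\langle\mathbf z,\mathbf a\rangle+e)$ from uniform elements of $\mathbb Z_q^{\lambda+1}$. The secret $\mathbf z\in\mathbb Z_q^\lambda$ is uniform, and each sample has a fresh uniform $\mathbf a$ and a fresh $e\sim\chi$. We use two assumptions, both for $q=2^Q\ge\lambda^2$.

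- *Standard LWE.* For $q\le\mathrm{poly}(\lambda)$, circuits of size $\mathrm{poly}(\lambda)$ have advantage $\lambda^{-\omega(1)}$. This follows from the quantum worst-case hardness of approximating lattice problems within polynomial factors [14, 20].
- *Exponential LWE.* For some $c>0$ and all sufficiently large $\lambda/Q$, circuits of size at most $2^{c\lambda/Q}$ have advantage at most $2^{-c\lambda/Q}$. This is consistent with the known lattice reduction attacks.

### 3.2 Why is leakage in few rounds difficult?

An honest schedule spreads its information evenly over the records.

**Proposition 1.** *Consider a frozen model and an honest symmetric sampler. If $\mathbf g_1,\dots,\mathbf g_N$ are i.i.d., then for every $n$,*

$$I(\mathbf g_n;\,S,\mathbf y_1,\dots,\mathbf y_T)\le \frac{d\,T\,(b+\log N)}{N}.$$

*Proof.* Each coordinate of each sum takes at most $N\beta$ values, so $I(\mathbf g_1,\dots,\mathbf g_N;\mathbf y\mid S)\le dT(b+\log N)$. By independence, this mutual information is at least $\sum_n I(\mathbf g_n;\mathbf y\mid S)$. The $N$ terms are equal by symmetry, and $S$ is independent of the data. ∎

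Thus, when $T(b+\log N)=o(N)$, even an unbounded server learns $o(1)$ bits per coordinate of a given record.

An undetectable schedule is also useless for linear algebra. Define the *leverage* $\mathrm{lev}_n$ as the $n$th diagonal entry of the orthogonal projection onto the row space of $S$. A real linear combination of the rows isolates record $n$ exactly when $\mathrm{lev}_n=1$. The leverages sum to at most $T$, so a symmetric sampler has $\mathbb E\,\mathrm{lev}_n\le T/N$. Since leverage is efficiently computable, any undetectable attack on such a sampler satisfies

$$\Pr[\mathrm{lev}_n>\eta]\le \frac{T}{\eta N}+\text{negligible}. \tag{2}$$

LATTE instead isolates the victim *modulo $q$*, up to a small error on the other records.

### 3.3 LATTE implementation

Fix distinct victims $n_1,\dots,n_J$ and an LWE dimension $\lambda\le N$. Set

$$Q=2b+3\lceil\log N\rceil+3,\qquad q=2^Q,\qquad L=\lambda+J,\qquad \ell=3\lceil L+\log(N^2Q)\rceil .$$

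The attack runs one honest warm-up epoch, followed by stages $j=0,\dots,Q-1$ of $\ell$ epochs each.

For a fixed-size sampler, records $1,\dots,N-1$ are *active*, and the *partner* of $n$ is $n+1$. For an independent sampler, all records are active. The partner of $n$ is then a spare column, drawn independently from the same law as column $n$ and never broadcast.

**Step I: Encrypt the choice of victims.** Define $\boldsymbol\mu_n\in\mathbb Z_q^J$ by $\boldsymbol\mu_n[i]=(q/\beta)\mathbf 1\{n=n_i\}$. The server draws a uniform $Z\in\mathbb Z_q^{J\times\lambda}$. For each active record it forms

$$\mathbf c_n=(\mathbf a_n,\ Z\mathbf a_n+\mathbf e_n+\boldsymbol\mu_n)\in\mathbb Z_q^L, \tag{3}$$

with independent uniform $\mathbf a_n\in\mathbb Z_q^\lambda$ and $\mathbf e_n\sim\chi^J$. The secret matrix $R=[-Z\mid I_J]$ satisfies $R\mathbf c_n=\mathbf e_n+\boldsymbol\mu_n$.

**Step II: Write the ciphertexts into the schedule.** At the outset, the server draws an independent uniform $\boldsymbol\gamma_t\in\{0,1\}^L$ for every round after the warm-up. A round $t$ in stage $j$ gets the weight $\mathbf r_t=2^j\boldsymbol\gamma_t\in\mathbb Z_q^L$.

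Warm-up rounds get weight zero, with one exception. For a fixed-size sampler, the weight of the first round is chosen so that

$$\sum_t\mathbf r_t=(\mathbf 0_\lambda,\ \rho\mathbf 1_J),\qquad\text{where }K\rho\equiv q/\beta\pmod q. \tag{4}$$

Such a $\rho$ exists because $\gcd(K,q)$ is a power of two that is at most $N$, and so divides $q/\beta$.

The *fingerprint* of record $n$ is

$$\boldsymbol\phi_n=\sum_t\mathbf r_t\,\mathbf s^t[n]\,v_{t,n}\in\mathbb Z_q^L, \tag{5}$$

where the sum runs over the rounds completed so far. The goal is to finish with $\boldsymbol\phi_n=\mathbf c_n$ for every active $n$. Stage $j$ fixes bit $j$ by swapping patterns between partners. For epoch $i$ of the current stage, let $\Gamma_i$ be the matrix over $\mathbb F_2$ whose columns are the vectors $\boldsymbol\gamma_t$ of that epoch.

> **Algorithm 1: Stage $j$ of LATTE**
>
> 1. Privately draw $\ell$ honest epochs, with spare columns if needed.
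> 2. For each active $n$, in increasing order:
>    - Let $\mathbf z_n\in\mathbb F_2^L$ consist of bit $j$ of each coordinate of $(\mathbf c_n-\boldsymbol\phi_n)\bmod q$.
>    - Let $\mathbf p_i$ and $\mathbf p_i'$ be the current patterns of $n$ and its partner in epoch $i$. Let $D\in\mathbb F_2^{L\times\ell}$ have columns $\Gamma_i(\mathbf p_i'-\mathbf p_i)$.
>    - If $D$ has rank $L$, choose $\mathbf f\in\mathbb F_2^\ell$ uniformly among the solutions of $\sum_i\Gamma_i\mathbf p_i+D\mathbf f=\mathbf z_n$. Otherwise choose $\mathbf f$ uniformly and record a *failure*.
>    - Swap the patterns of $n$ and its partner in every epoch $i$ with $\mathbf f[i]=1$.
> 3. Run the ordinary protocol on the resulting epochs and update the fingerprints.

For a fixed-size sampler, swaps preserve every batch size. Under reshuffling, they also keep each epoch a partition.

**Step III: Decrypt the sums.** The server computes

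$$Y=R\sum_t\mathbf r_t\mathbf y_t^\top\in\mathbb Z_q^{J\times d}. \tag{6}$$

It rounds each entry to the nearest multiple of $q/\beta$ modulo $q$ and divides by $q/\beta$. Row $i$ is its output for $\mathbf g_{n_i}$.

**Theorem 1.** *Consider a frozen model with exact sums and any fixed-size or independent sampler. Suppose that circuits of size $\mathrm{poly}(N)$ have negligible advantage against $\mathrm{LWE}(\lambda,q)$. Then LATTE runs in polynomial time and is undetectable. For every dataset, it outputs $\mathbf g_{n_1},\dots,\mathbf g_{n_J}$ exactly, with probability at least $1-1/N-\text{negligible}$, after*

$$1+Q\ell=O\big((b+\log N)(\lambda+J+\log N)\big)\ \text{epochs.}$$

The proof is in Appendix A. Its main point is that Algorithm 1 turns uniform ciphertexts into *exactly* the honest distribution.

**Corollary 1.** *In the setting of Theorem 1, let $b=O(\log N)$.*

1. *Under standard LWE, $O(N^\alpha+J\log N)$ epochs suffice, for every fixed $\alpha\in(0,1)$.*
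2. *Under exponential LWE, $O(\kappa\log^3N+J\log N)$ epochs suffice, for every $\kappa=\kappa(N)\to\infty$.*

*Proof.* For the first part, take $\lambda=\lceil N^{\alpha/2}\rceil$, so that $N$ and $q$ are polynomial in $\lambda$. For the second, we may assume $\kappa\le\log N$. Take $\lambda=\lceil\kappa Q\log N\rceil$, so that $2^{c\lambda/Q}\ge N^{c\kappa}$. ∎

For example, take $K=\sqrt N$. Under exponential LWE, $\sqrt N\log^4N$ rounds reveal the victim's whole gradient. By Proposition 1, an honest run of the same length on i.i.d. records reveals at most $N^{-1/2+o(1)}$ bits per coordinate. No efficient observer can tell which run took place.

After extraction, the server faces gradient inversion at batch size one. For an FC layer with a nonzero bias gradient, one division gives the layer's input, up to the effect of quantization [21].

**Attacking while training.** Algorithm 1 fixes bits from the least significant upward. An odd signal cannot change the parity being fixed, and its effect on higher bits is known before those bits are treated. The server therefore never has to predict the training trajectory.

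**Theorem 2.** *Consider the training setting of Section 3.1, with exact sums and odd signals known to the server. Make the LWE assumption of Theorem 1. For an independent sampler, all conclusions of Theorem 1 hold. For a fixed-size sampler, they hold if the server knows one non-victim vector, say $\mathbf g_N$, and subtracts $(R\boldsymbol\phi_N)\mathbf g_N^\top$ from (6). The epoch bounds of Corollary 1 carry over under the corresponding assumptions.*

The proof is also in Appendix A. An attack that handles arbitrary signals needs some such side information. If the signals in every batch sum to zero, adding a common vector to all $\mathbf g_n$ leaves (1) unchanged.

### 3.4 Defense strategy: fresh noise and a leverage audit

The direct countermeasure is to generate the indices by joint coin flipping and to deny the server any control over dropouts. For a frozen model, Proposition 1 then applies. If the server keeps control, (2) shows that checking leverage is not enough. Under a Gaussian prior, fresh noise repairs this check.

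**Theorem 3.** *Let $S\ne0$ be any schedule fixed in advance, for a frozen model with $d=1$. Fix a record $n$ with $\mathrm{lev}_n<1$. Suppose the other values are i.i.d. on $\mathbb Z$, with mass proportional to $e^{-x^2/(2\sigma^2)}$. Add independent $\mathcal N(0,\tau^2)$ noise to every sum. Let $\delta\in(0,1)$ and $\Lambda=\ln(12N/\delta)$. If*

$$\sigma\ge\sqrt\Lambda\qquad\text{and}\qquad\tau\ge\|S\|_{\rm op}\sqrt\Lambda,$$

*then the laws of the released sums for $g_n=g$ and $g_n=g'$ have total variation distance at most*

$$\delta+\frac{|g-g'|}{2\sigma}\sqrt{\frac{\mathrm{lev}_n}{1-\mathrm{lev}_n}}.$$

The proof, in Appendix B, is a lattice smoothing argument in the style of [22, 23].

If batches have size at most $K$ and each record appears at most $E$ times, then $\|S\|_{\rm op}^2\le KE$. Noise of $\sqrt{KE\Lambda}$ grid steps therefore suffices. A batch sum already fluctuates by about $\sigma\sqrt K$ grid steps, so the relative cost vanishes as the grid is refined. The guarantee depends on the prior and is not differential privacy.

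## 4 How Many Rounds Does an Undetectable Attack Need?

Suppose an integer vector $\mathbf w$ has small entries, $S\mathbf w=0$ and $\mathbf w[n]\neq0$. Adding $\mathbf w$ to the data changes record $n$ and leaves every sum unchanged. Such a vector certifies that exact recovery of record $n$ is unlikely. For short schedules, lattice reduction finds these certificates for almost every record.

**Theorem 4.** *Consider a frozen model with $d=1$, a symmetric sampler and a fixed victim $n$. Let $g_1,\dots,g_N$ be independent and uniform on $\{0,\dots,\beta-1\}$. In each case below, there is a polynomial-time test on $T$-round schedules with the following property. Any server, even an adaptive and computationally unbounded one, against which the test has advantage $\varepsilon$ outputs $g_n$ with probability at most $\varepsilon+\eta$.*

1. *(Unconditional.) For every $C>1$ there is $c>0$ such that the following holds for large $N$. If $2\log N\le b\le(\log N)^C$ and*
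$$T\le c\,\frac{b^2\log N}{(\log\log N)^2},$$
*then one may take $\eta=3N^{-1/2}$.*
2. *(If lattice problems are easy.) Suppose a polynomial-time algorithm finds a nonzero vector within a factor $k^a$ of the shortest in every lattice of rank $k$, for a constant $a\ge0$. If $b\ge(a+3)\log N$ and $T\le N/2$, then one may take $\eta=2T/N+2N^{-1/2}$.*

The proof is in Appendix C. The second part shows that undetectable attacks with $o(N)$ rounds at every logarithmic precision can exist only if approximating shortest vectors is hard. The first part, together with Corollary 1, locates the threshold.

**Corollary 2.** *Consider a frozen model with exact sums and $2\log N\le b=O(\log N)$. Use uniform sampling or reshuffling with $K=\Theta(N)$ and $K\le N/2$. An undetectable attack that recovers a chosen gradient exactly, with constant probability on every dataset, needs*

$$\Omega\big(\log^3N/(\log\log N)^2\big)$$

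*rounds. Under exponential LWE, any number of rounds that is $\omega(\log^3N)$ suffices.*

## 5 Conclusions

Under LWE, a server that chooses the indices and sees exact sums of fixed integer gradients can extract selected records long before linear disaggregation is possible. No efficient audit of the run reveals this. Workers should therefore control how the indices are generated, or add fresh noise, rather than rely on inspecting them.

The results are asymptotic, and we report no experiments. At conventional cryptographic parameters, our construction uses on the order of $10^5$ epochs, so it beats $N$ rounds only for very large batches. It does not cover training in which the server cannot see the backward signals. The optimal number of rounds for $K=o(N)$ remains open.

# Supplementary Material

## A Proofs of Theorems 1 and 2

The three lemmas below cover both settings, since a frozen model has the odd signals $v_{t,n}=1$. In the *ideal run*, the ciphertexts (3) are replaced by independent uniform elements of $\mathbb Z_q^L$. We call the $\ell$ privately drawn epochs of a stage, including any spare columns, its *array*.

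**Lemma 1.** *In the ideal run, the view has exactly the honest distribution, and a failure occurs with probability at most $1/N$.*

*Proof.* Let $\mathcal F_j$ consist of all the $\boldsymbol\gamma_t$, bits $0,\dots,j-1$ of all ciphertext coordinates, and everything generated by the warm-up and by stages before $j$.

Bit $j$ of a coordinate of $\mathbf c_n-\boldsymbol\phi_n$ equals bit $j$ of that coordinate of $\mathbf c_n$, plus a function of its lower bits and of $\boldsymbol\phi_n$, modulo 2. By induction, the stages before $j$ depend on the ciphertexts only through bits below $j$. Hence, given $\mathcal F_j$, the vectors $\mathbf z_n$ of stage $j$ are independent and uniform. They are also independent of the freshly drawn array.

Condition on $\mathcal F_j$ and consider the step for record $n$. The current array depends only on the fresh array, the earlier vectors $\mathbf z_{n'}$ and the coins of earlier steps. So $\mathbf z_n$ is uniform given the current array. If $D$ has rank $L$, the map

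$$\mathbf f\mapsto\sum_i\Gamma_i\mathbf p_i+D\mathbf f$$

is onto and has fibers of equal size. A uniform preimage of a uniform point is therefore uniform. If $D$ has smaller rank, $\mathbf f$ is uniform by definition. In both cases, $\mathbf f$ is uniform and independent of the current array.

For each fixed $\mathbf f$, the corresponding swaps preserve the honest law of the array. This holds because the epochs are independent and, within each epoch, exchanging a record with its partner preserves the law. By induction on $n$, the array has its honest law before and after every step, conditionally on $\mathcal F_j$. In particular, the broadcast epochs have the honest law given the past. The rest of the protocol is unchanged, so the view is honest.

Since $\mathcal F_j$ contains all the $\boldsymbol\gamma_t$, the same statement shows that the current array at any given step is independent of them. The columns of $D$ are therefore independent. For each $i$, we have $\mathbf p_i\ne\mathbf p_i'$ with probability at least $1/2$. Conditionally on such a pair, $\Gamma_i(\mathbf p_i'-\mathbf p_i)$ is uniform in $\mathbb F_2^L$. Thus every nonzero $\boldsymbol\xi\in\mathbb F_2^L$ satisfies $\Pr[\boldsymbol\xi^\top D=0]\le(3/4)^\ell$, and

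$$\Pr[\operatorname{rank}D<L]\le 2^L(3/4)^\ell\le2^{L-\ell/3}\le\frac1{N^2Q}.$$

A union bound over at most $NQ$ steps finishes the proof. ∎

**Lemma 2.** *The real run is undetectable, and a failure occurs with probability at most $1/N+\text{negligible}$.*

*Proof.* Replace the last $J$ coordinates of the ciphertexts by uniform values, one coordinate at a time for all records together. A circuit that distinguishes two consecutive hybrids solves LWE. It uses the challenge vectors as the $\mathbf a_n$, puts the challenge values plus $\boldsymbol\mu_n[i]$ in the coordinate in question, and generates the other coordinates itself. Since $J\le N$, the real ciphertexts are jointly indistinguishable from uniform.

Given the data, the view and the failure indicator can be generated in polynomial time from the ciphertexts. This does not use $Z$, because neither (4) nor Algorithm 1 involves it. They are therefore indistinguishable from their counterparts in the ideal run, and Lemma 1 applies. ∎

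**Lemma 3.** *If no failure occurs, then $\boldsymbol\phi_n=\mathbf c_n$ at the end of the run, for every active $n$.*

*Proof.* We show by induction that $\boldsymbol\phi_n\equiv\mathbf c_n\pmod{2^j}$ after $j$ stages. This is trivial for $j=0$. If it holds for $j$, then at the start of stage $j$,

$$\mathbf c_n-\boldsymbol\phi_n\equiv2^j\mathbf z_n\pmod{2^{j+1}}.$$

After the step for $n$, its patterns satisfy $\sum_{t\in\text{stage }j}\boldsymbol\gamma_t\mathbf s^t[n]\equiv\mathbf z_n\pmod2$. Later steps do not touch column $n$. Whatever odd signals then occur, the stage adds to $\boldsymbol\phi_n$ the vector

$$2^j\sum_{t\in\text{stage }j}\boldsymbol\gamma_t\,\mathbf s^t[n]\,v_{t,n}\equiv2^j\mathbf z_n\pmod{2^{j+1}}.$$

This proves the claim for $j+1$. The case $j=Q$ is the lemma. ∎

**Completing the proofs.** The attack uses only honest sampling, linear algebra over $\mathbb F_2$ and arithmetic modulo $q$, so it runs in polynomial time. By Lemma 2, it remains to show that decoding is correct when no failure occurs. By (1), (5) and (6),

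$$Y=\sum_{n=1}^N(R\boldsymbol\phi_n)\,\mathbf g_n^\top .$$

By Lemma 3, $R\boldsymbol\phi_n=\boldsymbol\mu_n+\mathbf e_n$ for every active $n$. There are three cases.

*Independent sampler, in either setting.* All records are active, so

$$Y=\sum_n\boldsymbol\mu_n\mathbf g_n^\top+\sum_n\mathbf e_n\mathbf g_n^\top.$$

*Fixed-size sampler, frozen model.* Every batch has $K$ records, so (4) gives

$$\sum_{n=1}^NR\boldsymbol\phi_n=K\,R\sum_t\mathbf r_t=(q/\beta)\mathbf 1_J=\sum_{n=1}^N\boldsymbol\mu_n .$$

Hence $R\boldsymbol\phi_N=\boldsymbol\mu_N-\sum_{n<N}\mathbf e_n$, and

$$Y=\sum_n\boldsymbol\mu_n\mathbf g_n^\top+\sum_{n<N}\mathbf e_n(\mathbf g_n-\mathbf g_N)^\top.$$

*Fixed-size sampler, training.* Here $\boldsymbol\mu_N=0$. After subtracting the known term, the server has

$$\sum_n\boldsymbol\mu_n\mathbf g_n^\top+\sum_{n<N}\mathbf e_n\mathbf g_n^\top.$$

In every case, row $i$ equals $(q/\beta)\mathbf g_{n_i}^\top$ plus an integer error, modulo $q$. Each entry of the error has absolute value at most $N\lambda\beta\le N^2\beta$. Since $q\ge8\beta^2N^3$, this is less than $q/(2\beta)$. Rounding therefore returns $\mathbf g_{n_i}$ exactly. ∎

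## B Proof of Theorem 3

Let $\mathbf p$ be column $n$ of $S$, and let $A$ consist of the other columns. The release is $g_n\mathbf p+\mathbf u$, where $\mathbf u=A\mathbf x+\tau\boldsymbol\zeta$. Here $\mathbf x$ holds the other values and $\boldsymbol\zeta$ is standard normal. Put

$$M=\sigma^{-2}I+\tau^{-2}A^\top A,\qquad \Sigma=\sigma^2AA^\top+\tau^2I,\qquad \mathbf m=\tau^{-2}M^{-1}A^\top\mathbf u .$$

Completing the square shows that the density of $\mathbf u$ is proportional to

$$e^{-\mathbf u^\top\Sigma^{-1}\mathbf u/2}\sum_{\mathbf x\in\mathbb Z^{N-1}}e^{-(\mathbf x-\mathbf m)^\top M(\mathbf x-\mathbf m)/2}.$$

By Poisson summation, the sum is a constant multiple of $1+\theta(\mathbf u)$, where

$$|\theta(\mathbf u)|\le\sum_{\mathbf w\in\mathbb Z^{N-1}\setminus\{0\}}e^{-2\pi^2\mathbf w^\top M^{-1}\mathbf w}.$$

The hypotheses give $\|M\|_{\rm op}\le2/\Lambda$, so each term is at most $e^{-\Lambda\|\mathbf w\|^2}$. Therefore

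$$|\theta|\le(1+3e^{-\Lambda})^N-1\le e^{\delta/4}-1\le\delta/2 .$$

Let $\bar\theta$ be the mean of $\theta$ under $\mathcal N(0,\Sigma)$. The total variation distance between the law of $\mathbf u$ and this Gaussian is

$$\frac{\mathbb E|\theta-\bar\theta|}{2(1+\bar\theta)}\le\frac\delta2,$$

because $\mathbb E|\theta-\bar\theta|\le(\mathbb E\theta^2)^{1/2}\le\delta/2$ and $1+\bar\theta\ge1/2$.

Next, let $\mathbf k$ be the projection of the $n$th coordinate vector onto $\ker S$. Then $\mathbf k[n]=\|\mathbf k\|^2=1-\mathrm{lev}_n$. The equation $S\mathbf k=0$ gives $\mathbf p=A\mathbf h$, where

$$\mathbf h=-\frac{\mathbf k_{-n}}{1-\mathrm{lev}_n},\qquad \|\mathbf h\|^2=\frac{\mathrm{lev}_n}{1-\mathrm{lev}_n}.$$

Since $A^\top\Sigma^{-1}A\preceq\sigma^{-2}I$, we have $\mathbf p^\top\Sigma^{-1}\mathbf p\le\|\mathbf h\|^2/\sigma^2$. By Pinsker's inequality, $\mathcal N(g\mathbf p,\Sigma)$ and $\mathcal N(g'\mathbf p,\Sigma)$ are within total variation distance $|g-g'|\,\|\mathbf h\|/(2\sigma)$. The triangle inequality finishes the proof. ∎

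## C Proof of Theorem 4

We use two published results.

- **Siegel's lemma** [24]. A system of $r<m$ homogeneous linear equations in $m$ unknowns, with coefficients in $\{0,1\}$, has a nonzero integer solution with $\|\mathbf w\|_\infty\le m^{r/(m-r)}$.
- **Slide reduction** [25], with the shortest vector algorithm of [26]. Let $h\ge2$ divide $k$, with $k\ge 2h$. Given a basis of an integer lattice of rank $k$, one can find a nonzero vector within a factor $(2h)^{(k-h)/(h-1)}\le h^{4k/h}$ of the shortest. The running time is $2^{O(h)}$ times a polynomial in the input length.

### C.1 The test

Fix $k\ge1$ and a polynomial-time algorithm that approximates shortest vectors in rank $k$ within a factor $F$. Put all records in a list $U$, in uniformly random order. While $|U|\ge T+k$, do the following.

1. Take the shortest prefix of $U$ whose columns in $S$ have a kernel of dimension $k$. Adding a column raises the nullity by at most one, so this prefix exists and has length $m\le T+k$.
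2. Compute a basis of the integer kernel of these columns. Run the algorithm on it to obtain a nonzero vector $\mathbf w$, and extend $\mathbf w$ by zeros.
3. Remove the support of $\mathbf w$ from $U$. Call $\mathbf w$ the *certificate* of each removed record.

The test rejects if the victim $n$ remains in $U$.

The chosen columns have rank $m-k\le T$. Applying Siegel's lemma to a maximal independent set of their rows shows that every certificate satisfies

$$S\mathbf w=0,\qquad\|\mathbf w\|_\infty\le W:=F\,(T+k)^{1/2+T/k}. \tag{7}$$

At the end, $|U|<T+k$. Under a symmetric honest sampler, all records are equally likely to remain in $U$. The test therefore rejects an honest schedule with probability at most $(T+k)/N$.

### C.2 A certified record is rarely recovered

Fix the coins of the server and of the test, and let $\mathcal B=\{0,\dots,\beta-1\}^N$. The transcript is now a function of the data $\mathbf g\in\mathcal B$. It determines the schedule, the server's guess and the certificates.

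Suppose $\mathbf g$ produces the schedule $S$, and $\mathbf g'\in\mathcal B$ satisfies $S\mathbf g'=S\mathbf g$. By induction on the rounds, $\mathbf g'$ produces the same transcript, even if the server is adaptive.

Let $\mathcal G$ be the set of $\mathbf g\in\mathcal B$ for which the test accepts and the guess is correct. For $\mathbf g\in\mathcal G$, let $\mathbf w$ be the victim's certificate. Define $\psi(\mathbf g)=\mathbf g+i\mathbf w$, where $i\ge0$ is the largest integer for which this point lies in $\mathcal B$.

The map $\psi$ is injective. Indeed, $\psi(\mathbf g)$ has the same transcript as $\mathbf g$, so it determines both $\mathbf w$ and the guess, which equals $g_n$. Since $\mathbf w[n]\ne0$, it then determines $i$ and hence $\mathbf g$.

Since $\psi(\mathbf g)+\mathbf w\notin\mathcal B$, some coordinate of $\psi(\mathbf g)$ is among the $\lfloor W\rfloor$ smallest or $\lfloor W\rfloor$ largest possible values. Thus $|\mathcal G|/|\mathcal B|\le2NW/\beta$.

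Now average over the coins. If the test has advantage $\varepsilon$, it rejects the server's schedule with probability at most $\varepsilon+(T+k)/N$. Therefore

$$\Pr[\text{the guess is correct}]\le\varepsilon+\frac{T+k}{N}+\frac{2NW}{\beta}. \tag{8}$$

### C.3 Choice of parameters

For the first part, take

$$h=\lceil\log N\rceil,\qquad k=h\left\lfloor\frac{b}{32\log h}\right\rfloor .$$

Slide reduction then runs in polynomial time and gives $F\le2^{b/8}$. We have $k=\Theta(b\log N/\log\log N)$. For $c\le1$, the hypotheses give $\log(T+k)=O_C(\log\log N)$ and $T/k=O(cb/\log\log N)$. Choosing $c$ small enough in terms of $C$ gives, for large $N$,

$$\left(\tfrac12+\tfrac Tk\right)\log(T+k)\le\tfrac b8 .$$

By (7), $W\le2^{b/4}$. Since $b\ge2\log N$, the last term of (8) is at most $2N^{-1/2}$. The middle term is at most $N^{-1/2}$ for large $N$.

For the second part, take $k=T$ and $F=T^a$. Then (7) gives

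$$W\le T^a(2T)^{3/2}\le N^{a+3/2}.$$

Since $\beta\ge N^{a+3}$, the right side of (8) is at most $\varepsilon+2T/N+2N^{-1/2}$. ∎
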